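# The Price of Weak Convexity in Decentralized Nonconvex Composite Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized composite federated learning, clients minimize the average of private $L$-smooth losses plus a common regularizer $\beta h$. When $h$ is $\rho$-weakly convex, known guarantees for gossip methods deteriorate with $\rho$, although every client knows $h$ and a server pays nothing for $\rho$. We show that this cost is unavoidable and determine it. On networks with at most $n$ clients and spectral gap $1-\lambda$, the optimal number of rounds for finding an $\epsilon$-stationary point from initial gap $\Delta$ is, for small $\epsilon$,
$$\Theta\Big(\frac{L\Delta}{\epsilon^2\sqrt{1-\lambda}}\,\min\Big\{1+\frac{\beta\rho}{L},\ \log\big(n\sqrt{1-\lambda}\big)\Big\}\Big).$$
The lower bound allows randomization, unlimited messages, full knowledge of $h$, and any dimension-independent number of local steps. It also shows that Hessian similarity, which lets local updates save rounds with a server, saves nothing on large networks. Separable regularizers escape the bound. For all of them, including MCP and SCAD, gradient tracking with a randomly skewed proximal step attains the optimal rate of the unregularized problem.

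**Index Terms**—Decentralized federated learning, nonconvex composite optimization, gradient tracking, lower bounds.

## I. Introduction

Federated learning fits one model to data that stay with $n$ clients. In its decentralized form there is no server, and clients exchange messages along the edges of a graph. The usual way to save communication is to take many local steps between rounds.

Structural requirements on the model lead to the composite problem
$$\min_{x\in\mathbb R^d}\ \phi(x)=f(x)+\beta h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where $f_i$ is private to client $i$, the regularizer $h$ is public, and $\beta>0$.

Zhou et al. [1] proposed DEPOSITUM for (1) with a $\rho$-weakly convex $h$. With stepsize $\alpha$ and $T_0$ local steps, their theorem requires
$$\alpha\beta\rho<1-\lambda^{1/(2T_0)}.\tag{2}$$
The proximal map of $h$ can push the clients apart, and (2) lets gossip pull them back together. The condition forces $\alpha T_0\le\log(1/\lambda)/(2\beta\rho)$, so the guaranteed number of rounds grows at least linearly in $\beta\rho$ for every $T_0$.

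One might expect this to be an artifact. The regularizer holds no private information, and a server can run proximal gradient descent in $\mathcal O(L\Delta/\epsilon^2)$ rounds for any $h$. We ask whether enough local computation can make $\rho$ free without a server.

**Related Work.** Proximal gradient tracking for convex $h$ is analyzed in [2], [3]. Weakly convex regularizers are treated over networks in [1], [4] and with a server in [5], with stepsizes limited by $1/\rho$. For general nonconvex $h$, centralized rates do not involve $\rho$ [6], whereas constant-stepsize decentralized proximal gradient descent converges to stationary points of a penalized problem [7].

For $h=0$, the lower bound $\Omega(L\Delta/(\epsilon^2\sqrt{1-\lambda}))$ is known for span-based or zero-respecting algorithms [9]–[11]. It splits the chain of Carmon et al. [8] between two distant groups of clients. Recent lower bounds address nonuniform convexity [12] and limited bandwidth [13]. We know of no earlier communication lower bound that grows with the weak convexity of a public regularizer.

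When every $f_i-f$ is $\delta$-smooth, local steps reduce the number of rounds with a server to $\mathcal O(\delta\Delta/\epsilon^2)$ [14], [15]. This is a main theoretical reason to use local updates in nonconvex learning.

Our proofs borrow several ideas. Chains with hidden random directions come from [8]. Tracing an estimate back to the samples that produced it is the principle of fingerprinting [16]. The Hilbert space embedding of hyperbolic space is classical [17], as is the proximal hull [18]. Shared random thresholds are used to reach agreement in reproducible learning [19].

**Contributions.**

- We determine the round complexity of (1) up to a constant factor. It grows linearly in $\beta\rho$ until gossip is no better than computing exact averages. No guarantee in terms of the spectral gap alone exists for general nonconvex regularizers.
- Our hard regularizer is smooth, which gives the tight round complexity under Hessian similarity. On worst-case networks, similarity helps only when $\delta$ is below the order of $L/\log(n\sqrt{1-\lambda})$.
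- We give a gossip method that removes $\rho$ entirely for every separable regularizer. It uses one shared random number per iteration, needs no heterogeneity bound, and is optimal in rounds.

**Notation.** Norms are Euclidean or operator norms. Bars denote averages over clients, and $J=\mathbf 1\mathbf 1^\top/n$. We put $\chi=(1-\lambda)^{-1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

## II. Problem Formulation and Preliminaries

The clients are the vertices of a connected undirected graph $\mathcal G$.

**Definition 1 (Regularizers).** A function $h$ is *$\rho$-weakly convex* if $h+\frac\rho2\|\cdot\|^2$ is convex. It is *separable* if $h(x)=\sum_jh_j(x_j)$.

We write $\partial$ for the Fréchet subdifferential. If $h$ is $\rho$-weakly convex and $\xi\in\partial h(x)$, then for all $x'$,
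$$h(x')\ge h(x)+\langle\xi,x'-x\rangle-\tfrac\rho2\|x'-x\|^2.\tag{3}$$

**Definition 2 (Algorithms).** All clients know $\mathcal G$, $h$, the starting point $x_0$ and the problem parameters, and they may share randomness. Before each round and after the last one, each client makes at most $Q$ adaptive queries to its own oracle, at arbitrary points, and performs any computation. In a round, it sends arbitrary messages to its neighbors. The budget $Q$ is arbitrary but may not depend on $d$.

**Accelerated Gossip.** Let $W$ be a symmetric mixing matrix with $\|W-J\|\le\lambda$. For $q\in(0,1)$, a Chebyshev polynomial $P$ of $W$, of degree $\mathcal O(\chi\log(2/q))$, satisfies [20]
$$P=P^\top,\qquad P\mathbf 1=\mathbf 1,\qquad\|P-J\|\le q.\tag{4}$$
Applying $P$ takes as many rounds as its degree. The case $q=0$, where $P=J$, takes $\operatorname{diam}\mathcal G$ rounds by flooding.

## III. Algorithm Development

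**Assumption 1.** Each $f_i$ is $L$-smooth, $h$ is proper and closed, and $\phi(x_0)-\inf\phi\le\Delta$.

**Assumption 2.** The graph supports a symmetric doubly stochastic matrix $W$ with $\|W-J\|\le\lambda<1$.

**Assumption 3.** Gradient samples are conditionally independent and unbiased, with variance at most $\sigma^2$. When $\sigma=0$, the oracle also returns function values.

A nonconvex proximal map has jumps, and clients on opposite sides of a jump separate however close they were. For separable $h$ we move the jumps at random by giving the two directions of each coordinate different stepsizes. For $|\omega|\le1/2$, define
$$D_\omega(u)=\frac1{2\alpha}\sum_j\big(u_j^2-\omega u_j|u_j|\big),$$
$$\mathcal P_\omega(x,y)=\operatorname*{arg\,min}_z\big\{\beta h(z)+\langle y,z\rangle+D_\omega(z-x)\big\}.\tag{5}$$
Ties are broken lexicographically. Since $\beta h\ge\inf\phi-f$, the objective in (5) is coercive for $\alpha\le1/(32L)$.

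**Algorithm 1 (Skewed proximal gradient tracking, client $i$).** Let $g_i^t$ be the mean of $B$ gradient samples at $z_i^t$. Initialize $z_i^0=x_0$ and $y_i^0=\bar g^0$. For $t=0,\dots,T-1$, compute
$$x_i^t=\sum_jP_{ij}z_j^t,\qquad z_i^{t+1}=\mathcal P_{\omega_t}(x_i^t,y_i^t),\qquad y_i^{t+1}=\sum_jP_{ij}\big(y_j^t+g_j^{t+1}-g_j^t\big).$$
At the end, broadcast $z_i^{t+1}$ for a uniformly random pair $(i,t)$.

We use three settings, in which $q_0$ is a small absolute constant.

- **(A)** For $\rho$-weakly convex $h$, take $\alpha=1/(32(L+\beta\rho))$, $\omega_t=0$ and $q=q_0$.
- **(B)** For separable $h$, take $\alpha=1/(32L)$ and $q=q_0$. The $\omega_t$ are shared and independent, with density $30(1/4-\omega^2)^2$ on $[-1/2,1/2]$.
- **(C)** For arbitrary $h$, take $\alpha=1/(32L)$, $\omega_t=0$ and $q=0$.

**Remark 1.** Settings (A) and (C) are standard methods, included to match the lower bound. Setting (B) is new. Its step splits into scalar proximal problems on half-lines.

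## IV. Theoretical Analysis

**Definition 3 (Stationarity).** A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial\phi(x))\le\epsilon$. An algorithm *solves* an instance if it outputs such a point with probability at least $2/3$.

The measure in [1] is built on the squared norm of the proximal-gradient mapping $G^\alpha$. Our lower bounds also hold for the criterion $\|G^\alpha(x)\|\le\epsilon/2$ with any $\alpha\le1/L$.

We begin with the upper bounds. The skewed step is stable on average, with no curvature assumption.

**Lemma 1.** *In setting (B), let $z=\mathcal P_\omega(x,y)$ and $z'=\mathcal P_\omega(x',y')$. For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, such that*
$$\mathbb E\|z-z'\|^2\le\eta\,\mathbb E\big[\|z-x\|^2+\|z'-x'\|^2\big]+C_\eta\big(\|x-x'\|^2+\alpha^2\|y-y'\|^2\big).\tag{6}$$

**Proposition 1.** *Under Assumptions 1–3, in each of the three settings,*
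$$\frac1{nT}\sum_{i,t}\mathbb E\Big[\frac{\|z_i^{t+1}-x_i^t\|^2}{\alpha^2}+\|y_i^t-\nabla f(z_i^{t+1})\|^2\Big]\le C\Big[\frac{\Delta}{\alpha T}+\Big(q^2+\frac1n\Big)\frac{\sigma^2}B\Big].$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $L\Delta\ge\epsilon^2$, and take $B=1+\lceil C(q^2+1/n)\sigma^2/\epsilon^2\rceil$. Algorithm 1 solves (1) within the following numbers of rounds:*

- *$\mathcal O(\chi(L+\beta\rho)\Delta/\epsilon^2+\operatorname{diam}\mathcal G)$ in setting (A);*
- *$\mathcal O(\chi L\Delta/\epsilon^2+\operatorname{diam}\mathcal G)$ in setting (B);*
- *$\mathcal O(\operatorname{diam}\mathcal G\cdot L\Delta/\epsilon^2)$ in setting (C).*

We turn to the lower bound. The hard instance has $\Theta(L\Delta/\epsilon^2)$ levels. Each level hides a unit vector $g$, which clients see only through orthogonal local noise. An estimate of $g$ built from $b$ noisy copies contains a trace of their noise, of size at least about $b^{-1/2}$. A smooth loss cannot detect so faint a trace.

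Our regularizer forces the model to carry $N=\Theta(b)$ tensor copies of the estimate, and then a bounded quadratic form does detect it. A client is shown the next level only if the estimate has no trace of its own neighborhood. Information must therefore travel beyond that neighborhood at every level.

The key lemma says that $N$ copies cost weak convexity only $\mathcal O(\log N)$, and that the penalty enforcing them has no spurious stationary points. A *record* is a pair $(u,s)$ with $u\in\mathbb R^m$, $\|u\|\le1$, and *depth* $s\in[0,2]$. Put
$$\hat u=\frac{(u,1)}{\sqrt{1+\|u\|^2}},\qquad Z(u,s)=\theta(2s-2)\,\hat u^{\otimes N}.$$

**Lemma 2.** *Let $R\ge1$ and $N\le e^{R/2}$. There is a smooth map $\psi(u,s)=(u,s,Z(u,s),\dots)$ into a finite-dimensional space, with image $\mathcal M$, such that:*

1. *$\|\partial_s\psi\|\le C$ and $\|\partial_u\psi\|\le Ce^{Rs}$;*
2. *some closed $CR$-weakly convex function $H_0\ge0$ vanishes on $\mathcal M$, and all its subgradients at points outside $\mathcal M$ have norm at least $1$.*

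A deep record is effectively frozen, because changing $u$ at that depth requires an exponentially long path. A wrong deep record could thus be nearly stationary. To prevent this, we use two records and a clock $\tau\in\mathbb R$ that refreshes them in turn. Fix smooth functions $w,D,U$ of period $2$ with the following properties on $[0,2]$:

- $w\ge1$, and $w'=-1$ outside $(1.4,1.6)$;
- $0\le D\le2$, with $D=2$ on $[0,1]$ and $D=0$ on $[1.2,1.8]$;
- $0\le U\le1$, with $U=1$ on $[1.4,1.6]$ and $U=0$ outside $(1.2,1.8)$.

Write $w_j=w(\tau+j)$, and likewise $D_j$ and $U_j$. The *energy* of two records and a clock, relative to $g$, is
$$E(\cdot\,;g)=\sum_{j=1}^2\Big[w_j\big(1-\langle g,u_j\rangle\big)+(s_j-D_j)^2+U_js_j\Big].\tag{7}$$

**Lemma 3.** *There is an absolute $c_1\in(0,1)$ with the following property. If $\|g\|=1$, then from every point of $\mathcal M\times\mathcal M\times\mathbb R$ with $E>1/20$, some smooth curve in that set starts with speed at most $1$ and decreases $E$ at rate at least $c_1$.*

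**Definition 4 (Clustering).** Partition the clients into clusters. Let $\mathcal B_i$ be the set of clusters that contain a client within distance $r$ of $i$. The partition is an *$(r,b,\vartheta)$-clustering* if every $|\mathcal B_i|\le b$ and each cluster lies in $\mathcal B_i$ for at most a fraction $\vartheta$ of the clients $i$.

**Proposition 2.** *There is an absolute $c_0>0$ with the following property. Let $L\Delta/\epsilon^2\ge C$, and let $\mathcal G$ have an $(r,b,\vartheta)$-clustering with $b\vartheta\le c_0$ and $b\le16^{1+\beta\rho/L}$. For every $Q$ there are a dimension $d$ and a regularizer $h$ with $\rho$-Lipschitz gradient such that solving all instances of Assumption 1 takes $\Omega(rL\Delta/\epsilon^2)$ rounds, even when $\sigma=0$.*

Applying this to subdivided expanders gives the main result.

**Theorem 2.** *Let $\lambda\in[1/2,1)$, $n\ge C\chi$, $\rho\ge0$ and $L\Delta/\epsilon^2\ge C$. There is a graph with at most $n$ clients that satisfies Assumption 2 and has the following property. For every $Q$ there are a dimension $d$ and a regularizer $h$ with $\rho$-Lipschitz gradient such that solving all instances of Assumption 1, even with $\sigma=0$, takes*
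$$\Omega\Big(\frac{\chi L\Delta}{\epsilon^2}\min\Big\{1+\frac{\beta\rho}L,\ \log\frac n\chi\Big\}\Big)\ \text{ rounds.}$$

**Corollary 1.** *Let $\lambda\in[1/2,1)$, $n\ge C\chi$ and $L\Delta/\epsilon^2\ge C\log n$. Over graphs with at most $n$ clients that satisfy Assumption 2, the optimal worst-case round complexities are those in the first three rows of Table I.*

**Corollary 2.** *On the same graphs, let $h=0$ and $\sigma=0$, and suppose that every $f_i-f$ is $\delta$-smooth, where $\delta\le L$ and $\delta\Delta/\epsilon^2\ge C\log n$. The optimal worst-case round complexity is that in the last row of Table I.*

**Table I. Communication rounds, in units of $\Delta/\epsilon^2$.**

| Problem class | With a server [6], [14], [15] | On networks (this paper) |
|---|---|---|
| $\rho$-weakly convex $h$ | $\mathcal O(L)$ | $\Theta(\chi\min\{L+\beta\rho,\ L\log(n/\chi)\})$ |
| Arbitrary closed $h$ | $\mathcal O(L)$ | $\Theta(\chi L\log(n/\chi))$ |
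| Separable $h$ | $\mathcal O(L)$ | $\Theta(\chi L)$ |
| $h=0$, similarity $\delta$ | $\mathcal O(\delta)$ | $\Theta(\chi\min\{L,\ \delta\log(n/\chi)\})$ |

Gossip guarantees are usually stated through $\lambda$ and hold for every network size. Among such guarantees, the optimal rate for weakly convex regularizers is $\chi(L+\beta\rho)\Delta/\epsilon^2$. The linear dependence on $\rho$ caused by (2) therefore cannot be removed by momentum, by longer local phases, or by any other algorithm. For MCP and SCAD it can be removed, by setting (B).

## V. Conclusion

The weak convexity of a public regularizer costs no communication with a server, but it has a linear price on a gossip network until the cost of exact averaging is reached. The same obstruction limits what local updates gain from similar data. Separable regularizers avoid it through shared randomness.

The hard instance has very large dimension, and our optimality claims concern rounds rather than samples. It remains open whether low-rank regularizers behave like separable ones.

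# Supplementary Material

## Appendix A. Technical Preliminaries

The first lemma follows the method of [21].

**Lemma 4.** *Under Assumption 2, $\operatorname{diam}\mathcal G=\mathcal O(\chi\log(2+n/\chi))$.*

*Proof.* Let $\ell=\lceil\chi\rceil$, and assume that the diameter exceeds $2\ell$. Let $A,A'$ be the first and last $\ell$ vertices of a shortest path between two farthest vertices. Take $P$ from (4) with $q=\ell/(2n)$. Then $\mathbf 1_A^\top P\mathbf 1_{A'}\ge\ell^2/n-q\ell>0$, so the distance from $A$ to $A'$ is at most the degree of $P$. ∎

For every large even $n_0$, there is a $3$-regular graph on $n_0$ vertices whose Laplacian gap is at least an absolute constant [22]. Replace each edge by a path of $\ell$ edges, and call the result $\mathcal G_{n_0,\ell}$. It has between $n_0\ell$ and $3n_0\ell/2$ vertices.

**Lemma 5.** *If $\mathcal L$ is the Laplacian of $\mathcal G_{n_0,\ell}$, then $W=I-\mathcal L/6$ satisfies $\|W-J\|\le1-c_2/\ell^2$ for an absolute $c_2>0$.*

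*Proof.* Shift a vector $x$ to have mean zero on the original vertices. Expansion and the Cauchy–Schwarz inequality along paths bound its sum of squares on those vertices by $C\ell\,x^\top\mathcal Lx$. At a vertex $v$ on a path with endpoint $v_0$, we have $x_v^2\le2x_{v_0}^2+2\ell\sum(x_a-x_{a'})^2$, where the sum is over the edges of that path. Summing gives $\|x\|^2\le C\ell^2x^\top\mathcal Lx$. Finally, $W\succeq0$ because all degrees are at most $3$. ∎

We also use a standard fact about Moreau envelopes [18]. Let $H^\sharp$ be proper, closed and $\varrho$-weakly convex, with $\varrho>0$. Let $H(x)=\min_z\{H^\sharp(z)+\varrho\|z-x\|^2\}$, with minimizer $\tilde x$. Then $x\mapsto\tilde x$ is $2$-Lipschitz and
$$\nabla H(x)=2\varrho(x-\tilde x)\in\partial H^\sharp(\tilde x).\tag{8}$$
In particular, $H$ is $6\varrho$-smooth.

## Appendix B. Proof of Lemma 1

It suffices to treat one coordinate. Translate so that $x=0$, and put $e=|x'|+\alpha|y-y'|$. After multiplication by $\alpha$, the objective defining $z(\omega)$ has the form $F(z)-\omega z|z|/2$. The objective defining $z'(\omega)$ differs from it by a $(3e/2)$-Lipschitz function of $z$. For $a<b$,
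$$(b-a)^2\le(b-a)(|a|+|b|)\le2(b|b|-a|a|)=4\int_a^b|t|\,dt.\tag{9}$$

Let $\omega_1<\omega_2$, and suppose that $a=z(\omega_2)<b=z'(\omega_1)$. Adding the two optimality inequalities gives $(\omega_2-\omega_1)(b|b|-a|a|)\le3e(b-a)$. By (9),
$$(\omega_2-\omega_1)(|a|+|b|)\le6e.\tag{10}$$
The same holds with $z$ and $z'$ exchanged. Comparing each problem with itself, so that $e=0$, shows that $z$ and $z'$ are nondecreasing in $\omega$.

For $t\ne0$, let $A_t=\{\omega:z(\omega)<t<z'(\omega)\}$. By (10), $A_t$ has diameter at most $6e/|t|$. Suppose it is nonempty. If $t>0$, then $z'>t$ everywhere to its right. If $t<0$, then $z<t$ everywhere to its left.

An interval of length $\gamma$ at distance $r$ from an endpoint of $[-1/2,1/2]$ has probability at most $30\gamma(r+\gamma)^2$. The segment between it and that endpoint has probability at least $cr^3$. Young's inequality therefore gives, for $t>0$,
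$$\Pr(A_t)\le\eta\Pr(z'>t)+\min\{1,C_\eta(e/t)^3\}.$$
The analogous bound with $\Pr(z<t)$ holds for $t<0$. By (9),
$$\mathbb E(z'-z)_+^2\le4\int|t|\Pr(A_t)\,dt\le2\eta\,\mathbb E(z^2+z'^2)+C_\eta e^2.$$
Add the symmetric bound, use $z'^2\le2(z'-x')^2+2e^2$, and rescale $\eta$. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 1

Let $\mathsf E$ denote expectation combined with averaging over $i$. Define
$$S_t=\mathsf E\|z_i^{t+1}-x_i^t\|^2,\qquad V_t=\mathsf E\|z_i^t-\bar z^t\|^2,\qquad Y_t=\alpha^2\mathsf E\|y_i^t-\bar y^t\|^2,$$
and $\nu=\alpha^2(q^2+1/n)\sigma^2/B$. These quantities are finite, because coercivity bounds the output of (5) by an affine function of $\|x\|+\|y\|$. Also $V_0=Y_0=0$.

From (4), smoothness, and the identity $\bar y^t=\bar g^t$, we obtain
$$\mathsf E\|z_i^t-x_i^t\|^2\le4V_t,\qquad\mathsf E\|z_i^{t+1}-z_i^t\|^2\le2S_t+8V_t,\tag{11}$$
$$\alpha^2\mathsf E\|y_i^t-\nabla f(\bar z^t)\|^2\le Y_t+V_t+2\nu,\tag{12}$$
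$$Y_{t+1}\le Cq^2(Y_t+S_t+V_t)+C\nu.\tag{13}$$
In all three settings,
$$V_{t+1}\le\eta S_t+C_\eta(q^2V_t+Y_t).\tag{14}$$
In (A), this holds because the proximal map is $2$-Lipschitz. In (B), condition on the past and average (6) over pairs of clients. In (C), the left side is zero.

Let $\Phi_t=\mathbb Ef(\bar z^t)+\beta\,\mathsf Eh(z_i^t)$. Compare $z_i^{t+1}$ with $z_i^t$ in (5), and use $\|u\|^2/4\le\alpha D_\omega(u)\le3\|u\|^2/4$. With the smoothness of $f$, this gives
$$\alpha(\Phi_{t+1}-\Phi_t)\le-\frac{S_t}4+3V_t+\alpha\mathsf E\langle\nabla f(\bar z^t)-y_i^t,z_i^{t+1}-z_i^t\rangle+\frac{\alpha L}2\mathsf E\|z_i^{t+1}-z_i^t\|^2.$$
By (11), (12), $\alpha L\le1/32$ and $\langle a,b\rangle\le16\|a\|^2+\|b\|^2/64$, the right side is at most $-S_t/8+C(V_t+Y_t+\nu)$. Smoothness also gives $\Phi_T\ge\inf\phi-LV_T/2$.

Put $\mathcal S=\sum_{t<T}S_t$ and $\mathcal U=\sum_{t\le T}(V_t+Y_t)$. For an absolute $C_1\ge1$,
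$$\mathcal S/8\le\alpha\Delta+C_1(\mathcal U+T\nu).\tag{15}$$
Summing (13) and (14) gives $\mathcal U\le\eta\mathcal S+C'_\eta[q^2(\mathcal U+\mathcal S)+T\nu]$. Choose $\eta=1/(64C_1)$, and then $q_0$ with $C'_\eta q_0^2\le\eta$. It follows that $\mathcal U\le4\eta\mathcal S+CT\nu$. With (15), we get $\mathcal S+\mathcal U\le C(\alpha\Delta+T\nu)$. Proposition 1 follows from (12) and $\mathsf E\|z_i^{t+1}-\bar z^t\|^2\le2S_t+2V_t$. ∎

For Theorem 1, optimality in (5) gives
$$\nabla f(z_i^{t+1})-y_i^t-\nabla D_{\omega_t}(z_i^{t+1}-x_i^t)\in\partial\phi(z_i^{t+1}),$$
and $\|\nabla D_\omega(u)\|\le3\|u\|/(2\alpha)$. Take $T=\lceil C\Delta/(\alpha\epsilon^2)\rceil$ and apply Markov's inequality. Each iteration applies $P$ twice. The initialization and the final broadcast take $\mathcal O(\operatorname{diam}\mathcal G)$ rounds. ∎

## Appendix D. Proof of Lemma 2

We choose three absolute constants in order: a small $\delta$, a large $A\ge2$, and a small $\iota$. In parts A and B, the constants $c,C$ do not depend on them.

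### A. The embedding

Use coordinates $p=(v,a)=(Ru,Rs)$ on the convex compact set $X=\{\|v\|\le R\}\times[0,2R]$. Put $\zeta=e^{-a}$, and measure a tangent vector $b$ by $|b|_p^2=\|b_v\|^2/\zeta^2+b_a^2$. This is the hyperbolic metric. Define
$$\kappa_0(p,p')=\log\frac{\|v-v'\|^2+\zeta^2+\zeta'^2}{2\zeta\zeta'}.$$
Direct differentiation shows that its derivative in $p$ along $b$ is at most $C|b|_p$ in absolute value.

The vector $y(p)=(2v,\,1-\|v\|^2-\zeta^2)/(1+\|v\|^2+\zeta^2)$ has norm less than $1$, and
$$e^{\kappa_0(p,p')}=\frac{1-\langle y,y'\rangle}{\sqrt{(1-\|y\|^2)(1-\|y'\|^2)}}.$$
By the series for the logarithm, $\Xi_\infty(p)=(y^{\otimes k}/\sqrt{2k})_{k\ge1}$ satisfies $\|\Xi_\infty(p)-\Xi_\infty(p')\|^2=\kappa_0(p,p')$.

The norms of the directional derivatives of $\Xi_\infty$ are determined by $\kappa_0$. This kernel is invariant under rigid motions of $v$ and dilations of $(v,\zeta)$. Hence the first two derivatives of $\Xi_\infty$, measured in $|\cdot|_p$, are bounded by an absolute constant.

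The series converges on $X$ together with its derivatives. Take a finite truncation $\Xi$ such that $\kappa_1=\|\Xi(p)-\Xi(p')\|^2$ satisfies $\kappa_1\ge\kappa_0-\|p-p'\|^2$ and $\|\nabla(\kappa_0-\kappa_1)\|\le\iota$. Set
$$\Psi(p)=(v,a,RZ,\Xi(p)),\qquad\psi=\Psi/R,\qquad\kappa=\kappa_1+A\|p-p'\|^2.$$
Then $\kappa\ge\kappa_0+\|p-p'\|^2$. Also $\kappa=\|\Lambda(\Psi(p)-\Psi(p'))\|^2$, where the linear map $\Lambda$ multiplies $(v,a)$ by $\sqrt A$ and deletes the $Z$ component.

The first two derivatives of $u\mapsto\hat u^{\otimes N}$ are $\mathcal O(N)$ and $\mathcal O(N^2)$, and $N\zeta\le1$ wherever $Z\ne0$. So the first two derivatives of $\Psi$ are bounded by $C$ in $|\cdot|_p$. This proves part 1 of the lemma.

We also have
$$\|\Psi(p)-\Psi(p')\|\le C\big(1+\kappa(p,p')\big).\tag{16}$$
Only the component $RZ$ needs an argument. Changing $a'$ to $a$ moves it by at most $C|a-a'|$. Then changing $v'$ to $v$ moves it by zero if $a\le R$, and by at most $\min\{2R,CN\|v-v'\|\}$ if $a>R$. This minimum is at most $C$ when $\|v-v'\|\le e^{-R/2}$. In the remaining case, $\kappa_0\ge R-|a-a'|-1$, so $R\le C(1+\kappa)$.

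### B. The penalty

For a probability measure $\pi$ on $X$, let $p,p'$ be independent samples. Define
$$V(\pi)=\tfrac12\mathbb E\kappa(p,p')=\mathbb E\|\Lambda\Psi(p)\|^2-\|\Lambda\mathbb E\Psi(p)\|^2,$$
$$H_1(x)=\min\{V(\pi):\mathbb E\Psi(p)=x\},$$
with $H_1=+\infty$ outside the convex hull of $\Psi(X)$. By compactness, the minimum is attained and $H_1$ is closed. The function $H_1(x)+\|\Lambda x\|^2$ is convex, so $H_1$ is $2A$-weakly convex. It is nonnegative and vanishes on $\Psi(X)$.

Suppose that $H_1$ has a subgradient of norm at most $\iota$ at $x$, and let $\pi$ be optimal for $x$. We show that $\pi$ is a point mass. By (3), every one-sided perturbation $\pi_t$ of $\pi$ satisfies
$$\frac d{dt}V(\pi_t)\ge-\iota\Big\|\frac d{dt}\mathbb E_{\pi_t}\Psi\Big\|\quad\text{at }t=0.\tag{17}$$

*First perturbation.* Let $\bar v,\bar a$ be the means under $\pi$. Move each $p$ with velocity $b=(-\zeta^2(v-\bar v),-(a-\bar a))$, which keeps it in $X$. Put
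$$I=\mathbb E|b|_p^2=\mathbb E\big[\zeta^2\|v-\bar v\|^2+(a-\bar a)^2\big].$$
The derivative of $V$ is at most $-2AI+C\sqrt I$, and the mean of $\Psi$ moves at speed at most $C\sqrt I$. By (17),
$$I\le C/A^2.\tag{18}$$

*Second perturbation.* Use the feasible velocity $b=(0,\zeta-1)$. It does not increase $\|p-p'\|$, and it gives $\dot\zeta=\zeta(1-\zeta)$. Write $\Sigma=\|v-v'\|^2+\zeta^2+\zeta'^2$. Chebyshev's sum inequality yields
$$\dot\kappa_0=\frac{2\zeta^2(1-\zeta)+2\zeta'^2(1-\zeta')}{\Sigma}-(2-\zeta-\zeta')\le-(2-\zeta-\zeta')\frac{\|v-v'\|^2}\Sigma.$$
Since $|b|_p\le1$, (17) and the choice of truncation give
$$\mathbb E\big[(2-\zeta-\zeta')\|v-v'\|^2/\Sigma\big]\le C\iota.\tag{19}$$

These two bounds force concentration. As $A\to\infty$ and $\iota\to0$, (18) makes $|a-a'|$ tend to zero in probability. On the event $\zeta+\zeta'\le3/2$, (19) then does the same for $\|v-v'\|/\zeta$. On the complementary event, $\zeta,\zeta'>1/2$, and
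$$\|v-v'\|/\zeta\le4\big(\zeta\|v-\bar v\|+\zeta'\|v'-\bar v\|\big),$$
which (18) controls. All of these estimates are uniform in $m,N,R,\pi$. We may thus choose $A$ and $\iota$ so that $\Pr(|p'-p|_p>\delta^2)\le\delta^2$. Consequently, some $p_0$ satisfies $\pi\{|p-p_0|_{p_0}>\delta^2\}\le\delta^2$.

*Third perturbation.* Let $\Omega=\{p\in X:|p-p_0|_{p_0}\le\delta\}$, let $p_*=\mathbb E[p\mid\Omega]$, and let $I_*=\mathbb E\kappa(p,p_*)$. For small $\delta$ we have $|p_*-p_0|_{p_0}\le\delta/2$. The inequality $\kappa\ge\kappa_0+\|p-p'\|^2$ then gives
$$\kappa(p,p_*)\ge c|p-p_*|_{p_0}^2\ \text{ on }\Omega,\qquad\kappa(p,p_*)\ge c\delta^2\ \text{ outside }\Omega.$$

Expand $\Psi$ about $p_*$ on $\Omega$, where the local norms are comparable. The linear term has mean zero, so
$$\big\|\mathbb E[(\Psi(p)-\Psi(p_*))\mathbf 1_\Omega]\big\|\le C\min\{I_*,\delta^2\}.$$
The $(v,a)$ component of this vector is zero, so $\Lambda$ does not enlarge it. Outside $\Omega$, we use (16) for the first estimate below, and the Cauchy–Schwarz inequality with $\pi(X\setminus\Omega)\le\delta^2$ for the second:
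$$\|x-\Psi(p_*)\|\le CI_*/\delta^2,\qquad o:=\|\Lambda(x-\Psi(p_*))\|\le C\delta\sqrt{I_*}.$$

Choose $\delta$ so that the second bound gives $o^2\le I_*/4$. Let $\pi_t$ mix $\pi$ with the point mass at $p_*$, giving the latter weight $t$. Then $V(\pi_t)=(1-t)I_*-(1-t)^2o^2$, whose derivative at zero is at most $-I_*/2$. By (17), $I_*/2\le C\iota I_*/\delta^2$. For small $\iota$ this forces $I_*=0$, so $x=\Psi(p_*)$.

The function $H_0(x)=H_1(Rx)/(\iota R)$ has the properties claimed in part 2. ∎

## Appendix E. Proof of Lemma 3

Suppose that no curve of initial speed at most $1$ decreases $E$ at rate $\gamma$ or more, where $\gamma$ is small. Put $\Upsilon_j=1-\langle g,u_j\rangle\ge0$. We use the speed bounds in Lemma 2.

Move $s_j$ toward $D_j$. Since $U_j>0$ implies $D_j=0$, this decreases $E$ at rate $2|s_j-D_j|+U_j$ per unit of depth, unless $s_j=D_j$. Hence $|s_j-D_j|\le C\gamma$, and $s_j=0$ whenever $U_j=1$.

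When $s_j=0$, moving $u_j$ with velocity $g-u_j$ has bounded speed and decreases $E$ at rate $w_j\Upsilon_j$. So $\Upsilon_j\le C\gamma$ whenever $U_j=1$.

Finally, $|\partial_\tau E|\le\gamma$. The last two terms of (7) contribute $\mathcal O(\gamma)$ to this derivative, because $U_j'\ne0$ implies $D_j=0$. Therefore $|\sum_jw_j'\Upsilon_j|\le C\gamma$. Each summand either has $U_j=1$, and is then $\mathcal O(\gamma)$, or has $w_j'=-1$. Thus both $\Upsilon_j\le C\gamma$, and $E\le C\gamma$. For a small absolute $\gamma$, this contradicts $E>1/20$. ∎

## Appendix F. Proof of Proposition 2

### A. The instance

Let $N=100(b+1)$ and $R=R_0(1+\beta\rho/L)$, where $R_0\ge20$ is a large absolute constant. Then $N\le e^{R/2}$. The variable consists of $K$ blocks $X_1,\dots,X_K$. Each block has a clock and two vectors in the ambient space of Lemma 2.

For each level $l$, independently draw a uniformly random orthonormal family in $\mathbb R^m\subset\mathbb R^{m+1}$. It consists of $g_l$ and one vector $e_{l,k}$ for each cluster $k$. Let $k(i)$ be the cluster of client $i$.

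For a given $l$ and $i$, let $P_g$ project onto $g_l$, let $P_e$ project onto the span of $\{e_{l,k}:k\in\mathcal B_i\}$, and put $P_0=I-P_g-P_e$. Define the orthogonal projection
$$\Pi_{l,i}=\sum_{S\subseteq[N],\ |S|\ge N/4}P_g^{\otimes S}\otimes P_0^{\otimes([N]\setminus S)}.$$
Let $Z_{l,1},Z_{l,2}$ be the tensor components of $X_l$. Set $\Gamma_{0,i}=1$ and
$$\Gamma_{l,i}=\theta\big(2-20E(X_l;g_l)\big)\ \theta\Big(4\sum_{j=1}^2\|\Pi_{l,i}Z_{l,j}\|^2-1\Big),\tag{20}$$
$$F_i=\sum_{l=1}^K\Gamma_{l-1,i}\big[E(X_l;g_l+e_{l,k(i)})-\bar E\big],\qquad F=\frac1n\sum_iF_i.\tag{21}$$

In these formulas, each triple $(u,s,Z)$ is first passed through a fixed smooth radial map with bounded derivatives. The map is the identity on the ball of radius $3$ and takes values in the ball of radius $4$, so it has no effect near $\mathcal M$. The absolute constant $\bar E$ bounds $|E|$ for all such arguments and all $\|g\|\le2$.

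Each summand in (21) involves at most two consecutive blocks and has bounded first and second derivatives. So $F_i$ is $C$-smooth, its block gradients are bounded by an absolute $C_0$, and $-2\bar EK\le F_i\le0$.

Let $H$ be the sum, over all $2K$ records, of the Moreau envelope (8) of $(C_0+2)H_0$, with $\varrho=CR$. It is $CR$-smooth, nonnegative, and independent of the hidden vectors. Take $x_0$ with all records in $\mathcal M$. The initial gap of $F+H$ is at most $2\bar EK$.

### B. Stationary points reveal the last vector

We claim that $\|\nabla(F+H)(x)\|\le\epsilon_0:=c_1/3$ implies
$$\langle g_K,u_{K,1}\rangle\ge0.9,\qquad\|u_{K,1}\|\le2.\tag{22}$$

At such a point, the gradient of $H$ in each record has norm at most $C_0+1$. By (8) and Lemma 2, the proximal point of that record lies in $\mathcal M$, at distance $\mathcal O(1/R)$. Replace every record by its proximal point, and call the result $\tilde x$. Each block gradient of $F$ changes by $\mathcal O(1/R)$.

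Consider a level with $E(\tilde X_l;g_l)\le1/10$. One of its records has $D_j=2$. That record has $s_j>3/2$ and $\langle g_l,u_j\rangle\ge0.9$. Hence $Z_{l,j}=\hat u_j^{\otimes N}$ and $\|P_g\hat u_j\|^2>0.4$.

Take $N$ independent trials with three outcomes, of probabilities $\|P_g\hat u_j\|^2$, $\|P_e\hat u_j\|^2$ and $\|P_0\hat u_j\|^2$. Then $\|\Pi_{l,i}Z_{l,j}\|^2$ is the probability that the first outcome occurs at least $N/4$ times and the second never occurs. Chebyshev's inequality gives
$$\|\Pi_{l,i}Z_{l,j}\|^2\ge1-12/N-N\|P_e\hat u_j\|^2.$$
By Definition 4, the average of $\|P_e\hat u_j\|^2$ over $i$ is at most $\vartheta$. For all but a fraction $3N\vartheta$ of the clients, the second factor of (20) therefore equals $1$ near $\tilde x$.

Suppose that some level has $E(\tilde X_l;g_l)>1/20$, and take the first such level. Two terms of (21) can contribute to the gradient of $F$ in block $l$.

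- In term $l$, we have $\Gamma_{l-1,i}=1$ for all but a fraction $3N\vartheta$ of the clients. The energy is affine in $g$, and the average of $e_{l,k(i)}$ has norm at most $\sqrt\vartheta$. This term contributes $\nabla E(\tilde X_l;g_l)+\mathcal O(N\vartheta+\sqrt\vartheta)$.
- Term $l+1$ contributes zero if $E(\tilde X_l;g_l)\ge1/10$. Otherwise it contributes a nonnegative multiple of $\nabla E(\tilde X_l;g_l)$, up to an error $\mathcal O(N\vartheta)$. The sign follows because the bracket in (21) is nonpositive and the first factor of (20) decreases with $E$.

Let $v$ be the initial velocity of the curve in Lemma 3. Since $H_0$ vanishes along that curve, (3) and (8) give $\langle\nabla H(x),v\rangle\le0$. Thus
$$\langle\nabla(F+H)(x),v\rangle\le-c_1+C\big(N\vartheta+\sqrt\vartheta+1/R\big)\le-c_1/2,$$
provided that $c_0$ is small and $R_0$ is large. This is a contradiction. Every level therefore has energy at most $1/20$ at $\tilde x$, and (22) follows.

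### C. Each level takes $r$ rounds

Consider an algorithm with fewer than $(K-1)r$ rounds. Group its query stages into consecutive phases of $r$ stages. There are at most $K-1$ phases. In the *censored run*, queries in phase $l$ are answered using only the first $l$ terms of (21). We show that the real and censored runs coincide with high probability.

Fix a query of client $i$ in phase $l$ of the censored run, and fix a level $l'\ge l$. The query depends on the hidden vectors of level $l'$ only through
$$\{g_{l'}+e_{l',k}:k\in\mathcal B_i\}.\tag{23}$$
Indeed, later levels have not been used. Level $l$ has been used only in the current phase, through each client's own noisy vector, and this information has traveled fewer than $r$ edges.

Condition on (23), on the other levels, and on the algorithm's randomness. The unit vector
$$\nu=\Big(g_{l'}-\sum_{k\in\mathcal B_i}e_{l',k}\Big)\Big/\sqrt{|\mathcal B_i|+1}$$
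is orthogonal to the vectors in (23). By rotational invariance, it is uniform on the unit sphere of their orthogonal complement in $\mathbb R^m$.

Put $O=(I-\nu\nu^\top)^{\otimes N}$. The projection $I-O$ is dominated by the sum of $\nu\nu^\top$ over the $N$ tensor positions. Either tensor component $Z$ of the query at level $l'$ has $\|Z\|\le4$ after the radial map, so
$$\mathbb E\|(I-O)Z\|^2\le\frac{16N}{m-b}.\tag{24}$$

Let $\tilde g=(I-\nu\nu^\top)g_{l'}$. Then $\|\tilde g\|^2\le1-1/(b+1)$ and $P_0\tilde g=P_0\nu=0$. Therefore
$$O\,\Pi_{l',i}\,O=\sum_{|S|\ge N/4}(\tilde g\tilde g^\top)^{\otimes S}\otimes P_0^{\otimes([N]\setminus S)}.$$
The summands have orthogonal ranges, so $\|\Pi_{l',i}O\|^2\le(1-1/(b+1))^{N/4}\le e^{-25}$.

By (24), except with probability $256N/(m-b)$, we have $\|\Pi_{l',i}Z\|\le1/4+4e^{-12}$. When this holds for both records, the second factor of (20) vanishes near the query. When it holds for every $l'\ge l$, the real and censored answers agree.

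There are at most $nQKr$ queries. By a union bound, the two runs coincide with probability tending to $1$ as $m\to\infty$, uniformly over algorithms. The censored output is independent of $g_K$. It lies within distance $0.1$ of a point satisfying (22) with probability $\mathcal O(1/m)$. For large $m$, the real output does so with probability below $1/3$. Some fixed choice of the hidden vectors therefore defeats the algorithm.

### D. Scaling

Let $L'=cL$ and $\varsigma=\epsilon/(\epsilon_0L')$. Replace each function $G$ among $F_i$ and $H$ by $L'\varsigma^2G(\cdot/\varsigma)$, and scale $x_0$ accordingly. For small $c$, the scaled $F_i$ are $(L/2)$-smooth, and the scaled $H$ is $(\beta\rho+L/2)$-smooth.

Assign the fraction $\beta\rho/(\beta\rho+L/2)$ of the scaled $H$ to $\beta h$. Add the rest to every scaled $F_i$ to form $f_i$. Then each $f_i$ is $L$-smooth and $h$ is $\rho$-smooth. The initial gap is at most $\Delta$ for
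$$K=\big\lfloor\Delta/(2\bar EL'\varsigma^2)\big\rfloor=\Theta(L\Delta/\epsilon^2).$$
Accuracy $\epsilon$ corresponds to $\epsilon_0$ before scaling, so at least $(K-1)r$ rounds are needed.

Finally, suppose that $\|G^\alpha(x)\|\le\epsilon/2$ and $\alpha\le1/L$. The proximal-gradient step from $x$ is then $\epsilon$-stationary and lies within $\epsilon/(2L)\le0.1\varsigma$ of $x$. Part C covers such outputs as well. ∎

## Appendix G. Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* First suppose that $1-\lambda\le c_2$. Take $\ell=\lfloor\sqrt{c_2}\chi\rfloor$, and let $n_0$ be the largest even integer with $3n_0\ell/2\le n$. By Lemma 5, $\mathcal G_{n_0,\ell}$ satisfies Assumption 2.

Assign each client to a nearest original vertex. Each cluster contains at most a fraction $3/n_0$ of the clients. Clients within distance $k\ell$ of each other have cluster centers within distance $k+1$ in the original graph. This gives a $(k\ell,b,3b/n_0)$-clustering with $b=6\cdot2^k$.

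The conditions of Proposition 2 hold for
$$k=\Big\lfloor\min\Big\{1+\frac{\beta\rho}L,\ \log_4\frac{c_0n_0}{108}\Big\}\Big\rfloor.$$
For $n\ge C\chi$, this integer is at least $1$ and has order $\min\{1+\beta\rho/L,\log(n/\chi)\}$. The bound follows.

If $c_2<1-\lambda\le1/2$, take $\ell=1$ and replace $W$ by a constant power whose spectral gap is at least $1/2$. One round on the resulting power graph can be simulated by a constant number of rounds on the original graph, so the bound persists. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 1 and Lemma 4, using the better of (A) and (C) in the first row. The additive diameter is absorbed because $L\Delta/\epsilon^2\ge C\log n$.

A $\rho$-smooth function is $\rho$-weakly convex, so Theorem 2 gives the first lower bound. Taking $\beta\rho=L\log n$ gives the second. Taking $\rho=0$ makes the constructed regularizer zero, which gives the third. ∎

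*Proof of Corollary 2.* Apply Theorem 2 with smoothness $\delta/2$ and $\beta\rho=L/2$, and add $\beta h$ to every loss. The new losses are $L$-smooth, and their differences from the average are $\delta$-smooth. This proves the lower bound.

Setting (A) with $h=0$ gives the upper bound involving $L$. For the other, simulate the standard server method. At a point $x$, client $1$ obtains $\nabla f(x)$ in $\mathcal O(\operatorname{diam}\mathcal G)$ rounds. It then runs gradient descent from $x$ on
$$M(z)=f_1(z)+\langle\nabla f(x)-\nabla f_1(x),z-x\rangle+\delta\|z-x\|^2$$
until $\|\nabla M(z)\|\le\epsilon/2$. For every $z$, similarity gives
$$f(z)-f(x)\le M(z)-M(x)-\tfrac\delta2\|z-x\|^2,\qquad\|\nabla f(z)-\nabla M(z)\|\le3\delta\|z-x\|.$$
The first inequality shows that $M\ge M(x)-\Delta$, so $\mathcal O(L\Delta/\epsilon^2)$ local steps suffice. If $\|z-x\|\le\epsilon/(6\delta)$, then $z$ is $\epsilon$-stationary. Otherwise $f$ has decreased by at least $\epsilon^2/(72\delta)$, and the method repeats from $z$. There are $\mathcal O(\delta\Delta/\epsilon^2)$ repetitions, and Lemma 4 completes the proof. ∎
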